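# How Long Must an Advertiser Count Vehicles? Influence Maximization in VANETs from Block Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**—The operator of a vehicular ad-hoc network (VANET) can report how many vehicles occupy each city block without tracking any of them. This paper determines how much of this feedback an advertiser needs, in the worst case, to choose where and when to broadcast. We consider $N$ blocks, days of $H$ time-batches, and $k$ rentals per day. Traffic is Poisson, independent and identically distributed across days, with unknown routes and at most $M$ vehicles per day on average. Vehicles relay the advertisement one hop per batch with known link probabilities. For large $H$, $N\ge 2kH$ and $M\ge (NH)^6$, reaching a fraction $1-1/H$ of the best expected audience, less one vehicle, takes $M^{\Theta(\sqrt{H\log H})}$ days of counts. Even the fraction $H^{-1/3}$ takes $M^{\Omega(\sqrt{H/\log H})}$ days. The upper bound is information-theoretic and rests on a structural theorem: route moments of order $O(\sqrt{H\log(H/\varepsilon)})$ determine the expected multi-hop spread within a factor $1\pm\varepsilon$, whatever the size of the city and the fleet. Without relaying, and for $H\ge k^2$, we also find the trade-off between observation time and audience as $M\to\infty$.

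**Index Terms**—Vehicular ad-hoc networks, Mobile advertising, Influence maximization, Aggregate data, Approximate degree.

## I. INTRODUCTION

An advertisement enters a vehicular network through roadside units (RSUs) and travels onward over vehicle-to-vehicle (V2V) links. Its value is the number of distinct vehicles that eventually receive it.

This number depends on the routes. Two crowded blocks may contain the same drivers, and a quiet block may feed a whole district. Routes are costly and sensitive to collect, whereas vehicle counts are readily available. It is therefore natural to ask whether a record of counts can take the place of route data.

### A. Related Work

Influence maximization on a known network was formulated in [2], and seeds for vehicular advertising were selected from measured traces in [3]. Our starting point is [1], which dispenses with traces. There, an advertiser rents blocks from a central data manager (CDM), which reports block densities after each time-batch. A utility computed from these densities stands in for the spread. Whether such feedback suffices to optimize the spread itself is not examined.

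Existing guarantees for learning to maximize influence use observations of the diffusion or its graph, such as simulations [4], cascades [5] or seed degrees [6]. Counts reveal none of these. Inference from counts is studied in network tomography, where moments and cumulants give identifiability [7], [8], and for Markovian movement, where second moments suffice [9]. These works do not bound the data needed to optimize a spreading process under general mobility.

Several of our tools are known. Approximate inclusion–exclusion estimates a union from low-order intersections [10], [11], with the sharp degree bound given in [12], [13]. Its dual form is bounded indistinguishability [14]. Moment matching is a standard source of statistical lower bounds [15], and the required moment order governs the sample size in other noisy problems [16]. We also use Good's cumulant formula [17] and the Poisson forms of the Russo and Mecke identities [18].

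### B. Contributions

We keep the feedback of [1] and take the true spread as the objective. In the Poisson model of Section II, we prove the following.

1. Route moments of order $O(\sqrt{H\log(H/\varepsilon)})$ determine the expected spread of every strategy within a factor $1\pm\varepsilon$ (Theorem 1). The order does not depend on $M$, $N$ or the link probabilities. This extends approximate inclusion–exclusion from a union of events to a multi-hop process among arbitrarily many vehicles.
2. For $M\ge NH$ and known link probabilities, $M^{O(\sqrt{H\log(H/\varepsilon)})}$ days suffice to reach a fraction $1-\varepsilon$ of the optimum, less one vehicle (Theorem 2).
3. For large $H$, $N\ge2kH$ and $M\ge(NH)^6$, this exponent is optimal up to a constant when $\max\{1/M,2^{-H}\}\le\varepsilon\le1/H$. Settling for the fraction $H^{-1/3}$ instead of $1-1/H$ saves at most a factor $O(\log H)$ in the exponent (Theorem 3). These lower bounds hold even if every vehicle makes one uninterrupted trip through adjacent blocks.
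4. Without relaying, fix $H\ge k^2$ and $2\le r<k$, and let $M\to\infty$. If the number of days satisfies $M^{r-2}\ll T\ll M^{r-1}$, the best attainable fraction is $1-e^{-\Theta(r^2/k)}$ (Theorem 4).

The results concern the amount of data. We do not claim computational efficiency.

*Structure of the paper:* Section II defines the model. Section III presents the scheme and its guarantee. Section IV proves the lower bounds and treats the case without relaying. Section V concludes.

## II. SYSTEM MODEL

The city is a grid of $N$ blocks, numbered along a snake path so that consecutive blocks are adjacent. A day has $H\ge2$ time-batches. A *cell* is a pair (block, batch), so there are $n=NH$ cells.

A *route* is a set of cells with at most one cell per batch. A vehicle occupies no cell while it is parked or out of coverage. A route is a *trip* if its batches are consecutive and it moves at most one block per batch.

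A *traffic* is a nonnegative measure $\lambda$ on routes with total mass at most $M$, where $M\ge1$. Each day, the number of vehicles on route $S$ is Poisson with mean $\lambda(S)$, independently over routes and days. The CDM reports only the number $X_c(t)$ of vehicles in each cell $c$ on each day $t$.

A *strategy* is a set $A$ of at most $k$ rented cells. Every vehicle in a rented cell becomes informed. In cell $c$, each ordered pair of vehicles independently has a link with a known probability $p_c$. A vehicle informed in an earlier batch informs every vehicle to which it has a link.

Thus $w$ is informed exactly when there is a *chain* of distinct vehicles $v_1,\dots,v_\ell=w$ and batches $h_1<\dots<h_\ell$ such that $v_1$ is in a rented cell at $h_1$ and $v_{i-1}$ has a link to $v_i$ at $h_i$. Note that $\ell\le H$.

Let $F_\lambda(A)$ be the expected number of vehicles informed in a day, and let $F^*_\lambda=\max_A F_\lambda(A)$. A *scheme* maps $T$ days of counts to a possibly random strategy $\hat A$. It *attains the fraction* $\alpha$ if

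$$E[F_\lambda(\hat A)]\ge\alpha F^*_\lambda-1\quad\text{for every traffic }\lambda. \tag{1}$$

Let $T^*(\alpha)$ be the least $T$ for which $\alpha$ can be attained under every choice of link probabilities. Rentals do not affect counts. Hence an online advertiser on day $T+1$ is such a scheme, and $F_\lambda^*-E[F_\lambda(\hat A)]$ is its regret on that day.

Implicit constants are absolute unless stated otherwise.

## III. MOMENT-BASED STRATEGY SELECTION

### A. Basic idea

For a nonempty set $B$ of cells, define the *moment* of order $|B|$ by $m_\lambda(B)=\sum_{S\supseteq B}\lambda(S)$. It is the mean number of vehicles that visit all of $B$. It is also the joint cumulant of the counts $(X_c)_{c\in B}$, since cumulants add over independent routes and all cumulants of a Poisson variable equal its mean. Put

$$\Delta_r(\lambda,\nu)=\sum_{1\le|B|\le r}|m_\lambda(B)-m_\nu(B)|.$$

A function $q$ on routes has *degree* at most $r$ if it is a polynomial of degree at most $r$ in the indicators $\mathbf 1\{c\in S\}$. Subsets of routes are routes, so Möbius inversion gives $q(S)=\sum_{B\subseteq S}a_B$ with $|a_B|\le2^{|B|}\max|q|$. In particular, every function has degree at most $H$. If $q$ has degree at most $r$ and $q(\emptyset)=0$, then

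$$\Big|\int q\,d\lambda-\int q\,d\nu\Big|\le2^r\max|q|\;\Delta_r(\lambda,\nu). \tag{2}$$

We will show that the effect of one additional vehicle on the spread is close, in relative terms, to a low-degree function of its route. Let NOR be the Boolean function that equals $1$ only on the all-zero input.

**Fact 1** ([12]; see also [13, Theorem 1]). *For $2^{-K}\le\gamma\le1/3$, the least degree of a real polynomial within $\gamma$ of NOR on $\{0,1\}^K$ is $\Theta(\sqrt{K\log(1/\gamma)})$.*

The upper bound also holds for $\gamma<2^{-K}$, since degree $K$ is exact.

### B. Application to multi-hop advertising

Fix an order $r$ with $2\le r\le H$, and let $T\ge r$.

**Moment estimation rule:** Form $\lfloor T/r\rfloor$ disjoint groups of $r$ days. For $|B|=j\le r$, let $\omega=e^{2\pi i/j}$. From the first $j$ days of each group, compute

$$\frac1j\operatorname{Re}\prod_{c\in B}Y_c,\qquad Y_c=\sum_{l=1}^j\omega^lX_c(l). \tag{3}$$

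Let $\hat m(B)$ be the average of (3) over the groups.

**Strategy selection rule:** Choose a traffic $\hat\lambda$ minimizing $\sum_{1\le|B|\le r}|m_{\hat\lambda}(B)-\hat m(B)|$. Rent a strategy $\hat A$ maximizing $F_{\hat\lambda}$.

**Lemma 1.** $E[\Delta_r(\lambda,\hat\lambda)]\le n^{4r}\sqrt{M^r/T}$.

**Proof.** For nonempty $B'\subseteq B$, the joint cumulant of $(Y_c)_{c\in B'}$ is $m_\lambda(B')\sum_l\omega^{l|B'|}$. This vanishes unless $B'=B$. The moment–cumulant formula then shows that (3) has mean $m_\lambda(B)$.

The central moment of order $2j$ of a Poisson variable with mean $\mu\le M$ is the sum of $\mu^{\#\text{parts}}$ over the partitions of $2j$ points without singletons. It is therefore at most $j^{2j}M^j$. For $j\ge2$ we have $\sum_l\omega^l=0$, so $\|Y_c\|_{2j}\le j^2\sqrt M$. By Hölder's inequality, (3) has variance at most $r^{4r}M^r$. This also holds for $j=1$.

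There are at most $n^r$ sets $B$, and $\lambda$ is a candidate in the fit. Hence

$$E[\Delta_r(\lambda,\hat\lambda)]\le2\sum_BE|\hat m(B)-m_\lambda(B)|\le2n^rr^{2r}\sqrt{2rM^r/T}.$$

The claim follows from $r\le n$ and $\sqrt{8r}\le n^r$. ∎

The fitted traffic may be far from the true one. The next theorem shows that it nevertheless predicts the spread.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and*

$$r=\min\big\{H,\ \lceil C\sqrt{H\log(H/\varepsilon)}\,\rceil\big\}. \tag{4}$$

*For all link probabilities, all traffics $\lambda,\nu$ and every set $A$ of cells,*

$$F_\nu(A)\ge e^{-\varepsilon/2}F_\lambda(A)-2^{r+3}M\,\Delta_r(\lambda,\nu). \tag{5}$$

**Proof.** Put $\lambda_\theta=(1-\theta)\lambda+\theta\nu$ and $g(\theta)=F_{\lambda_\theta}(A)$. Let $D_\theta(S)$ be the expected increase in the number of informed vehicles when one extra vehicle with route $S$ joins a day drawn from $\lambda_\theta$. Then $0\le D_\theta\le M+1$ and $D_\theta(\emptyset)=0$.

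For a Poisson variable $Z$ of mean $\mu$ and a function $\phi$ of polynomial growth,

$$\frac{d}{d\mu}E\phi(Z)=E[\phi(Z+1)-\phi(Z)],\qquad \mu E\phi(Z+1)=E[Z\phi(Z)]. \tag{6}$$

Applying the first identity to each route gives

$$g'(\theta)=\int D_\theta\,d\nu-\int D_\theta\,d\lambda. \tag{7}$$

By the second, $\int D_\theta\,d\lambda_\theta$ is the expected sum, over the vehicles $v$ present, of the loss caused by deleting $v$. Fix one chain for each informed vehicle $w$. Only the deletion of a vehicle on that chain can remove $w$ from the audience, and the chain has at most $H$ vehicles. Thus

$$\int D_\theta\,d\lambda_\theta\le Hg(\theta). \tag{8}$$

**Approximation of the marginal effect:** Let $\delta=\varepsilon/(8H)$. We construct $q_\theta$ of degree at most $r$ such that

$$|q_\theta(S)-D_\theta(S)|\le\delta D_\theta(S)\quad\text{for every route }S. \tag{9}$$

If $r=H$, take $q_\theta=D_\theta$. Otherwise, fix the original vehicles and their links. In every cell, also draw the links that the extra vehicle would have if it were there. None of this depends on $S$.

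Call a cell an *entry* if it is rented, or if it contains a vehicle that was informed earlier in the original system and has a link to the extra vehicle there.

Fix a vehicle $w$ that is uninformed in the original system. Call a cell an *exit* if the extra vehicle has a link there either to $w$, or to a vehicle from which original links lead to $w$ in later, increasing batches.

Let $x_h$ and $y_h$ indicate that $S$ contains an entry and an exit, respectively, in batch $h$. Both have degree at most one. A chain uses the extra vehicle at most once. So $w$ becomes informed exactly when the first entry of $S$ is strictly earlier than its last exit. The indicator of this event is

$$\sum_{s<t}x_s\,y_t\,\mathrm{NOR}(x_1,\dots,x_{s-1},y_{t+1},\dots,y_H). \tag{10}$$

Replace each NOR by a polynomial with error at most $\delta/H^2$. By Fact 1, the result has degree at most $r$ if $C$ is large enough. If (10) equals $1$, the total error is at most $\delta$. If (10) equals $0$, then every product $x_sy_t$ with $s<t$ vanishes, so there is no error.

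The indicator that the extra vehicle is itself informed is $\sum_sx_s\mathrm{NOR}(x_1,\dots,x_{s-1})$, and we treat it in the same way. Add these polynomials over all $w$ and the extra vehicle, and take the expectation. This gives (9).

**Integration along the path:** Write $u=\int D_\theta\,d\lambda$, $v=\int D_\theta\,d\nu$ and $\eta=2^{r+2}M\Delta_r(\lambda,\nu)$. Since $|q_\theta|\le4M$ and $q_\theta(\emptyset)=0$, (2) and (9) give

$$|u-v|\le\delta(u+v)+\eta=2\delta\min\{u,v\}+\delta|u-v|+\eta.$$

By (8), $\min\{u,v\}\le(1-\theta)u+\theta v\le Hg(\theta)$. Using (7) and $\delta\le1/2$, we obtain

$$|g'(\theta)|\le4\delta Hg(\theta)+2\eta=\tfrac\varepsilon2g(\theta)+2\eta.$$

Integrating the derivative of $e^{\varepsilon\theta/2}g(\theta)$ over $[0,1]$ yields $g(1)\ge e^{-\varepsilon/2}g(0)-2\eta$, which is (5). ∎

**Theorem 2.** *Let $M\ge n$ and $0<\varepsilon\le1$, and let $r$ be as in (4). The proposed scheme attains the fraction $1-\varepsilon$ whenever $T\ge M^{16r}$. Hence*

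$$T^*(1-\varepsilon)\le M^{O(\sqrt{H\log(H/\varepsilon)})}.$$

**Proof.** Let $A^*$ be optimal for $\lambda$. Apply (5) from $\lambda$ to $\hat\lambda$ at $A^*$, use $F_{\hat\lambda}(\hat A)\ge F_{\hat\lambda}(A^*)$, and apply (5) from $\hat\lambda$ to $\lambda$ at $\hat A$. This gives

$$F_\lambda(\hat A)\ge e^{-\varepsilon}F^*_\lambda-2^{r+4}M\Delta_r(\lambda,\hat\lambda).$$

By Lemma 1, the last term has expectation at most $2^{r+4}M^{1-7r/2}$. This is at most $1$ because $M,r\ge2$. ∎

The proof does not use $|A|\le k$. It applies to any known family of feasible strategies, including those defined by heterogeneous prices and budgets.

## IV. LIMITS OF DENSITY FEEDBACK

### A. Traffics with similar counts

*Background of rate* $\sigma$ on a set $U$ of cells is the traffic that puts mass $\sigma$ on each one-cell route in $U$. Such vehicles never relay, but they mask high-order moments.

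**Lemma 2.** *Let $\lambda_0,\lambda_1$ use only cells in $U$. Suppose their moments agree up to order $r$ and differ by at most $L$ at all orders. Add background of rate $\sigma\ge2n$ on $U$ to both. Then the total variation distance between the two laws of $T$ days of counts is at most*

$$L\sqrt{2T(n/\sigma)^{r+1}}.$$

**Proof.** Let $\xi=\lambda_1-\lambda_0$, and interpolate along $\lambda_0+\theta\xi$. Let $Z$ be the background counts of one day. By (6), for bounded $\phi$,

$$\frac d{d\theta}E\phi(X)=\sum_S\xi(S)\,E[\phi(X+\mathbf 1_S)-\phi(X)]=E[\phi(X)h(Z)],$$

where

$$h(Z)=\sum_S\xi(S)\Big(\prod_{c\in S}\frac{Z_c}\sigma-1\Big)=\sum_{|B|>r}m_\xi(B)\prod_{c\in B}\Big(\frac{Z_c}\sigma-1\Big).$$

The last products are centered and orthogonal, with second moments $\sigma^{-|B|}$. Hence $E h=0$ and $E h^2\le2L^2(n/\sigma)^{r+1}$.

Over $T$ days, the derivative of the probability of an event $\mathcal E$ is $E[\mathbf 1_{\mathcal E}\sum_th(Z(t))]$. Its absolute value is at most $\sqrt{T\,Eh^2}$. Integrating over $\theta\in[0,1]$ completes the proof. ∎

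We use two standard ways to match moments.

**Dual polynomials:** Apply linear programming duality to Fact 1 and split the dual solution into its positive and negative parts. For $2^{-K}\le\gamma\le1/3$, this gives probability measures $\nu_0,\nu_1$ on subsets of $[K]$ with

$$\nu_0(\emptyset)-\nu_1(\emptyset)\ge\gamma,\qquad m_{\nu_0}(B)=m_{\nu_1}(B)\ \text{ for }|B|<c_0\sqrt{K\log(1/\gamma)}, \tag{11}$$

where $c_0>0$ is absolute.

**Chebyshev quadrature:** Let $z_j=(1-\cos(j\pi/r))/2$ for $0\le j\le r$. Differentiating the Lagrange interpolation formula at $0$ gives weights $\beta_j$ of sign $(-1)^{j-1}$ such that $P'(0)=\sum_j\beta_jP(z_j)$ whenever $\deg P\le r$. Apply this to the monomials and to $\mathsf T_r(1-2z)$, where $\mathsf T_r$ is the Chebyshev polynomial. We obtain

$$\sum_j\beta_jz_j^{\,i}=\mathbf 1\{i=1\}\quad(0\le i\le r),\qquad\sum_j|\beta_j|=2r^2. \tag{12}$$

In particular, the positive weights sum to $r^2$.

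### B. Advertising with V2V relaying

The next construction compounds a small hidden difference over successive relays.

**Lemma 3.** *Let $d,K,r\ge1$ satisfy $(d+1)K+d2^d\le H$ and $2k4^d\le N$, and let $M\ge n^6$. Let $\nu_0,\nu_1$ be measures on subsets of $[K]$ with the same total mass, at most $3$, and the same moments up to order $r$. Put*

$$s_b=1-e^{-\nu_b(S\ne\emptyset)},\qquad G_b=\sum_{j=0}^d(2s_b)^j,$$

*and suppose $s_0\le s_1$. Let all $p_c=1$. If a scheme using $T\le M^{r/3}$ days satisfies (1), with $\alpha\le1$, for all traffics supported on trips, then*

$$\alpha\le\kappa\Big[2^{-d}+(1-2^{-d})\frac{G_0}{G_1}\Big]+O(M^{-1/6}) \tag{13}$$

*with $\kappa=2$. If $d=1$ and the common mass is at most $1/3$, then (13) holds with $\kappa=1$.*

**Proof.** Take $k$ groups of $2^d$ complete binary trees of depth $d$. In each group, one uniformly random tree has type $1$ and the others have type $0$. Give each tree its own interval of blocks, with one block per node, in left-to-right (in-order) position. There are fewer than $N$ nodes in total.

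Assign to levels $0,\dots,d$ successive windows of $K$ batches, separated by gaps of $2^d$ batches. Let $W_u$ be the $K$ cells of the block of node $u$ during the window of its level. The traffic has four parts.

* *Convoys.* For each root $u$, the route $W_u$ has mass $\ln M$.
* *Couriers.* For each edge from a parent $u$ to a child $w$ in a tree of type $b$, and each $S\subseteq[K]$, the following trip has mass $\nu_b(S)$. In the $i$th batch of the window of $u$, it is in the block of $u$ if $i\in S$, and otherwise in the adjacent block on the side of $w$. It begins the gap in that adjacent block, drives to the block of $w$ at one block per batch, and stays there through $W_w$.
* *Audiences.* For each node $u$, the one-cell route at the last cell of $W_u$ has mass $a=M/(2N)$.
* *Background* of rate $\sqrt M$ on all cells.

The parts other than the audiences have total mass at most $2n\sqrt M\le4aM^{-1/6}$. So the whole traffic has mass at most $M$.

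The *corridor* of an edge $(u,w)$ is the set of cells outside $W_u\cup W_w$ that its couriers can occupy. Nodes of level $j<d$ are at least $2^{d-j+1}$ blocks apart within a tree, and each is at distance $2^{d-j-1}$ from its children. Hence all corridors and all sets $W_u$ are pairwise disjoint.

Call an edge *open* on a given day if it has a courier with $S\neq\emptyset$. Edges of type $b$ are independently open with probability $s_b$. The *cluster* of $u$ consists of $u$ and its descendants along open edges. Its expected size is at most $G_b$, with equality at the root.

Call a node *served* if its last cell is rented or contains a previously informed vehicle. Audiences do not relay, so their contribution to $F_\lambda(A)$ is $a$ times the expected number of served nodes.

**Lower bound on the optimum:** Rent the first cell of each root of type $1$. A convoy vehicle is present at a given root with probability $1-1/M$. In that case every vehicle in the root's cells is informed. This property passes down each open edge. Therefore

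$$F^*_\lambda\ge(1-1/M)\,kaG_1. \tag{14}$$

**Upper bound for the scheme:** The nodes served by $A$ are the union of those served by its individual cells. There are three kinds of cell.

A chain starting in $W_u$ can enter a later corridor or window only along an open edge. So it serves only nodes in the cluster of $u$.

A chain starting in the corridor of $(u,w)$ serves only nodes in the clusters of $u$ and $w$, which gives at most $2G_b$ nodes in expectation. It serves nothing unless that edge has a courier. If $d=1$ and the mass is at most $1/3$, the expectation is therefore at most $3\cdot\frac13\le G_b$.

All other cells serve nothing. Hence, if $J$ cells of $A$ lie in the blocks of trees of type $1$,

$$F_\lambda(A)\le\kappa a\,[JG_1+(k-J)G_0]+4aM^{-1/6}. \tag{15}$$

Now compare with the reference traffic in which every tree has type $0$. For a courier, the indicator of visiting a given cell is one of $0$, $1$, $\mathbf 1\{i\in S\}$ and $1-\mathbf 1\{i\in S\}$. The indicator of visiting all of $B$ thus has degree at most $|B|$ in $S$. So the two traffics have the same moments up to order $r$.

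Each cell is used by at most three edges, so Lemma 2 applies with $L=9$. Since $n/\sqrt M\le M^{-1/3}$, the total variation distance is at most $13M^{-1/6}$.

Under the reference traffic, $\hat A$ is independent of the random choice of trees. Under the true traffic we therefore have $E[J]\le k(2^{-d}+13M^{-1/6})$. Substitute this in (15), average (1) over the choice of trees, and use (14). Dividing by $kaG_1$ gives (13). ∎

**Theorem 3.** *Let $H$ exceed an absolute constant, and let $N\ge2kH$ and $M\ge n^6$.*

*(a) For $H^{-1/3}\le\alpha\le1$,*
$$T^*(\alpha)\ge M^{\Omega(\sqrt{H/\log(2/\alpha)})}.$$

*(b) For $\max\{1/M,2^{-H}\}\le\varepsilon\le1/H$,*
$$T^*(1-\varepsilon)=M^{\Theta(\sqrt{H\log(1/\varepsilon)})}.$$

*Both lower bounds hold even if all $p_c=1$ and all routes are trips.*

**Proof.** (a) Set

$$d=\lceil\log_{1.7}(12/\alpha)\rceil,\qquad r=\Big\lfloor\sqrt{H/(16(d+1))}\Big\rfloor,\qquad K=8r^2.$$

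Then $2^d=O(H^{0.44})$, so the size conditions of Lemma 3 hold for large $H$. Let $\pi_z$ be the law of a subset of $[K]$ containing each element independently with probability $z$. Writing $\delta_S$ for a unit mass at $S$, define

$$\nu_0=\frac1{4r^2}\Big(K\delta_\emptyset+\sum_{\beta_j>0}\beta_j\pi_{z_j}\Big),\qquad
\nu_1=\frac1{4r^2}\Big(\sum_{i=1}^K\delta_{\{i\}}+\sum_{\beta_j<0}|\beta_j|\pi_{z_j}\Big).$$

By (12), both have mass $9/4$ and their moments agree up to order $r$. Also $s_0\le1/4$ and $s_1\ge1-e^{-2}>0.85$. Hence $G_0\le2$ and $G_1\ge1.7^d$. The right side of (13) is at most

$$6\cdot1.7^{-d}+O(1/H)\le\alpha/2+O(1/H)<\alpha.$$

Thus $T^*(\alpha)>M^{r/3}$.

(b) The upper bound follows from Theorem 2, since $H\le1/\varepsilon$. For the lower bound, take $d=1$, $K=\lfloor H/3\rfloor$ and $\gamma=\varepsilon^{1/12}$. For large $H$ we have $2^{-K}\le\gamma\le1/3$. Multiply the measures in (11) by $1/3$. Their moments agree up to an order $r=\Omega(\sqrt{H\log(1/\varepsilon)})$, and

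$$s_1-s_0\ge e^{-1/3}\gamma/3\ge\gamma/5.$$

Here $\kappa=1$, $G_b=1+2s_b\le3$ and $M^{-1/6}\le\gamma^2$. So the right side of (13) is at most $1-\gamma/15+O(\gamma^2)$. Since $\gamma\le H^{-1/12}$, this is below $1-\gamma^{12}=1-\varepsilon$ for large $H$. Thus $T^*(1-\varepsilon)>M^{r/3}$. ∎

### C. Advertising without relaying

When all $p_c=0$, the spread $F_\lambda(A)$ is the mass of the routes that meet $A$. In this case we can identify the exact powers of $M$.

**Theorem 4.** *Let all $p_c=0$. Fix $N$, $H\ge k^2$ and $2\le r\le k$, and let $M\to\infty$. The constants in the exponents below are absolute.*

*(a) If $T/M^{r-2}\to\infty$, some scheme satisfies, uniformly over traffics,*
$$E[F_\lambda(\hat A)]\ge\big(1-e^{-\Omega(r^2/k)}\big)F^*_\lambda-o(M).$$
*For $r=k$, the factor can be taken to be $1$.*

*(b) If $r<k$ and $T/M^{r-1}\to0$, then for every scheme there is a traffic with $F^*_\lambda\ge M/4$ and*
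$$E[F_\lambda(\hat A)]\le\big(1-e^{-O(r^2/k)}+o(1)\big)F^*_\lambda.$$

*In particular, for $k\ge3$, daily regret $o(M)$ can be guaranteed when $T\gg M^{k-2}$ and cannot when $T\ll M^{k-2}$.*

**Proof.**

**Achievability:** Suppose $Q$ is a polynomial of degree at most $r$ on $\{0,1\}^k$ with $Q(0)=0$ and $0\le\alpha\le Q\le1$ elsewhere. Let $q_A(S)$ be $Q$ evaluated at the indicators that $S$ visits the cells of $A$, padded with zeros. Then

$$\alpha F_\lambda(A)\le\int q_A\,d\lambda\le F_\lambda(A).$$

Choose $\hat A$ to maximize $\int q_A\,d\hat\lambda$. By (2), $F_\lambda(\hat A)\ge\alpha F^*_\lambda-2^{r+1}\Delta_r(\lambda,\hat\lambda)$. By Lemma 1, the last term has expectation $o(M)$.

It remains to choose $Q$. As in [10], let $\tau=\mathsf T_r\big(\frac{k+1}{k-1}\big)$ and

$$Q(x)=\frac1{\tau+1}\Big[\tau-\mathsf T_r\Big(\frac{k+1-2\sum_ix_i}{k-1}\Big)\Big].$$

Convexity of $\mathsf T_r$ on $[1,\infty)$ gives $\tau\ge1+2r^2/k$, so we may take $\alpha=r^2/(k+r^2)$. This suffices when $r^2/k$ is bounded.

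When $r^2/k$ exceeds a large constant, Fact 1 gives a polynomial $P$ of degree at most $r$ within $\gamma=e^{-\Omega(r^2/k)}$ of NOR. Then $Q=(P(0)-P)/(1+2\gamma)$ has $\alpha\ge1-4\gamma$. For $r=k$, take $Q=1-\mathrm{NOR}$.

**Converse for $r^2\le k/10$:** Divide $k^2$ cells of one block into $k$ groups of $k$ cells. For a group $\Gamma$ and $b\in\{0,1\}$, define a random route with law $\pi_z^{\Gamma,b}$ as follows. Activate $\Gamma$ exactly when $b=1$, and activate each other group independently with probability $1/2$. Then include each cell of an active group independently with probability $z$.

With $a=M/(3k)$, put

$$\lambda_\circ=a\sum_j|\beta_j|\big(\pi_{z_j}^{\Gamma,0}+\pi_{z_j}^{\Gamma,1}\big),$$

$$\lambda_\Gamma=\lambda_\circ+a\sum_{c\in\Gamma}\delta_{\{c\}}-a\sum_j\beta_j\big(\pi_{z_j}^{\Gamma,1}-\pi_{z_j}^{\Gamma,0}\big).$$

The measure $\lambda_\circ$ does not depend on $\Gamma$, and $\lambda_\Gamma$ is nonnegative.

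If $B$ misses $\Gamma$, its moments under $\pi_z^{\Gamma,1}$ and $\pi_z^{\Gamma,0}$ agree. Otherwise they differ by $2^{-i}z^{|B|}$, where $i$ is the number of other groups that $B$ meets. By (12), $\lambda_\Gamma$ and $\lambda_\circ$ have the same moments up to order $r$.

Add background of rate $a/k$ on the $k^2$ cells. The total mass is at most $(4r^2+2k)a\le M$. By Lemma 2 with $L=M$, the distance between the laws of the counts is $O_{n,k}(\sqrt{T/M^{r-1}})=o(1)$.

Under $\lambda_\Gamma$ with background, the optimum is at least $ka=M/3$. A strategy $A$ reaches at most $a(4r^2+1+|A\cap\Gamma|)$. For uniformly random $\Gamma$, comparison with $\lambda_\circ$ gives $E|\hat A\cap\Gamma|\le1+o(1)$. So for some $\Gamma$ the fraction reached is at most

$$5r^2/k+o(1)\le1-e^{-10r^2/k}+o(1).$$

**Converse for $r^2>k/10$:** Suppose $K<k$, and suppose $\nu_0,\nu_1$ are probability measures on subsets of $[K]$ with equal moments up to order $r-1$ and $\nu_0(\emptyset)-\nu_1(\emptyset)\ge\gamma$. Put $\ell=k-K$ and $\sigma=M/(4k)$. In one block, choose disjoint sets $W,L_0,L_1$ of $K,\ell,\ell$ cells, and identify $W$ with $[K]$.

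Under hypothesis $b\in\{0,1\}$, for $S\subseteq W$, give the route $\{c\}\cup S$ mass $\sigma\nu_0(S)$ if $c\in L_b$, and mass $\sigma\nu_1(S)$ if $c\in L_{1-b}$. Add background of rate $2\sigma$ on $W$ and of rate $\sigma$ on $L_0\cup L_1$. The total mass is $M$, and the optimum is at least $k\sigma=M/4$.

Moments of subsets of $W$ agree under the two hypotheses by symmetry. A set with two cells in $L_0\cup L_1$ has moment zero. A set of size at most $r$ with one such cell has at most $r-1$ cells in $W$. Hence all moments up to order $r$ agree, and Lemma 2 again gives distance $o(1)$.

A cell outside $W$ contributes at most $2\sigma$ to a strategy, while a missing cell of $W$ would add at least $2\sigma$. So, without knowing $b$ and without lowering the spread, we may modify $\hat A$ to consist of $W$ and $\ell$ cells of $L_0\cup L_1$. Its loss against $W\cup L_b$ is then at least $\sigma\gamma|\hat A\cap L_{1-b}|$. For one value of $b$, this has expectation at least $(1-o(1))\sigma\gamma\ell/2$. The fraction lost is thus at least $\gamma\ell/(8k)-o(1)$.

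Finally, let $\gamma=2^{-C_1r^2/k}$ for a large absolute constant $C_1$. If $\gamma\ge2^{-\lfloor k/2\rfloor}$, use (11) with $K=\lfloor k/2\rfloor$. The fraction lost is at least $\gamma/16-o(1)$.

Otherwise $r^2/k=\Omega(k)$. In this case take $K=k-1$, and let $\nu_0,\nu_1$ be uniform on the even and odd subsets. Their moments agree up to order $k-2\ge r-1$, and their masses at $\emptyset$ differ by more than $2^{-k}$. The fraction lost is at least $2^{-k}/(8k)-o(1)$. In both cases it is at least $e^{-O(r^2/k)}-o(1)$. ∎

## V. CONCLUSION

We asked whether block densities can replace route measurements in mobile advertising. Under Poisson traffic with known link probabilities they can, because route moments of order about $\sqrt H$ determine the expected multi-hop spread to small relative error. In large cities with large fleets, however, the worst-case observation time is $M^{\tilde\Theta(\sqrt H)}$ days for every target fraction between $H^{-1/3}$ and $1-1/H$, where $\tilde\Theta$ hides powers of $\log H$. A substantially faster guarantee on the true audience therefore needs richer feedback, or an assumption on mobility stronger than movement between adjacent blocks.

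Two questions remain open. For a fixed target fraction, our bounds on the exponent differ by a factor of order $\sqrt{\log H}$. Also, our scheme fits a measure on all routes, and we do not know whether its spread estimates can be computed in time polynomial in the amount of data.
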